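# Apprenticeship Learning from Snapshots in Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher's demonstration can spare a reinforcement learner most of the cost of exploration. We ask how little of the demonstration is needed, and show that a collection of single states ("snapshots") is enough. The snapshots carry no actions, rewards or successor states. They may come from a distribution that no policy can generate, and the learner cannot reset the system to them.

Assume that the return lies in $[0,1]$, that the reward function and initial distribution are known, that the action set $\mathcal A$ is finite, and that the dynamics belong to a known finite class $\mathcal M$, which is otherwise arbitrary. Then $O(\Gamma\log|\mathcal M|/\alpha)$ independent snapshots and $\tilde O(\Gamma|\mathcal A|\log|\mathcal M|/\alpha^2)$ trials suffice to come within $\alpha$ of every policy whose expected state visits are at most $\Gamma$ times the snapshot distribution. The number of states does not appear, and the horizon enters only through $\Gamma$. In the worst case over classes, both bounds are optimal up to logarithmic factors among learners that use polynomially many trials.

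The guarantee extends to bounded, Lipschitz-parameterized control-affine systems with Gaussian noise. It fails if the model class is replaced by a Bellman-complete value class and a policy class. Our results concern sample complexity, not computation.

## 1. Introduction

Reinforcement learning can be hard even when the dynamics have a short description. A combination lock with $H$ binary digits is described by $H$ bits, but opening it takes about $2^H$ trials. Efficient exploration algorithms therefore need structure, such as few states or low rank.

Abbeel and Ng (2005) proposed to obtain help from a teacher. They showed that, after a demonstration, repeatedly fitting a model and running its optimal policy attains the teacher's performance. Their theorem covers finite-state and linearly parameterized systems, and it uses the teacher's actions and transitions. In their footnote 9, they point out that poor demonstrations will also do if they pass through the right regions of the state space.

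This suggests a more basic question. Is it enough just to be shown the right regions? Suppose that we have a pile of still images of helicopters. A few come from good flights, and the others come from crashes, from other aircraft, or from nowhere real. We do not know which are which, how any pictured state was reached, or what happened next. In a large state space we may never encounter any of these states ourselves. The pile does not contain a single training example for the dynamics.

We show that such data still make every finite class of models learnable with polynomially many samples, when the number of actions is polynomial. The algorithm is as follows:

1. Convert the snapshots into a *budget*: a measure that limits how often a plan may visit each region of the state space.
2. Among the models that fit the learner's own data, choose the one that promises the highest return within the budget.
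3. Run that model's plan on the real system, record the outcome, and return to step 2.

Call a policy $\Gamma$-*covered* if its expected number of visits to each set of states is at most $\Gamma$ times the snapshot probability of that set. Random frames from a teacher's trials cover the teacher with $\Gamma=H$. If they form only a fraction $\epsilon$ of the pile, then $\Gamma=H/\epsilon$ works, whatever the rest contains. Our algorithm competes with all covered policies, including ones that nobody demonstrated. In its bounds, $\Gamma$ takes the place of the number of states. We also treat snapshots that cover only every $m$-th step. The factor $|\mathcal A|$ then becomes $|\mathcal A|^m$, and we show that this is necessary.

Previous guarantees against covered policies use stronger forms of access. Kakade and Langford (2002) and Bagnell et al. (2003) reset the system to states drawn from the covering distribution. Ross and Bagnell (2012), Uehara and Sun (2022), Song et al. (2023) and Amortila et al. (2024) use labeled transitions drawn from it.

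For state-only data, Sun et al. (2019b) assume that the states come from a teacher in a known policy class, and they need discriminators that are closed under its Bellman operator. Kidambi et al. (2021) assume a realizable model class, as we do. Their data must come from the teacher, and their bound depends on an information gain that can be exponential in $\log|\mathcal M|$.

The closest work is that of Song, Bagnell and Singh (2024), who study state-only data without resets. They give an algorithm for data that are *admissible*, meaning generated by a policy in the system, and they give evidence that the problem is hard otherwise. Their setting is model-free. We show that with a model class, neither admissibility nor resets are needed. To our knowledge, this is the first polynomial guarantee for arbitrary finite model classes that needs neither.

The main difficulty lies in step 1. The snapshot distribution belongs to no known class and cannot be estimated. We instead construct a measure of twice the mass that is nearly as useful for planning. The construction uses multiplicative weights (Arora et al., 2012), and it is related to the prediction-market estimator of Appel and Kosoy (2025). Steps 2 and 3 combine optimistic maximum likelihood (Liu et al., 2023) with the potential argument behind coverability (Xie et al., 2023). Coverability requires one measure to cover all policies. We make no such assumption, and constrain the planner instead. Related truncations of policies and occupancies appear in Mhammedi et al. (2023), Huang et al. (2023) and Amortila et al. (2024).

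Proofs not given in the main text are in the appendix.

## 2. Preliminaries

A Markov decision process (MDP) $M$ has states $S$, actions $\mathcal A$, transition laws $P_M(\cdot|s,a)$, a horizon $H$, an initial distribution $D$, and a return function $R$. A *trial* is a sequence $s_0,a_0,\dots,a_{H-1},s_H$ with $s_0\sim D$. Its return $R$ is any function of this sequence with values in $[0,1]$. A policy chooses each action as a function of the history and a random seed. Its utility $U_M(\pi)$ is its expected return.

We assume that $D$ and all transition laws have densities bounded by a constant $C_0$ with respect to one probability measure $\lambda$. This is automatic for finite $S$, and $C_0$ enters none of our bounds. We write $p_M$ for the transition density and $d_{\rm var}$ for variational distance. The squared Hellinger distance between two models at $(s,a)$ is

$$h_{M,M'}(s,a)=\int\Big(\sqrt{p_M(\cdot|s,a)}-\sqrt{p_{M'}(\cdot|s,a)}\Big)^2d\lambda\in[0,2].$$

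The real system is denoted by $M^*$, and $h_M=h_{M,M^*}$.

A *plan* is a policy that may also *abort* instead of acting. An aborted trial has return zero. To use a plan as a policy, we continue arbitrarily after it aborts, which cannot lower its return.

Fix an integer $m\ge1$, and call the multiples of $m$ in $\{0,\dots,H-1\}$ the *key times*. The main case is $m=1$. The *occupancy* of a plan is the measure

$$\mu_M^\pi(E)=\sum_{t\text{ key}}\Pr(s_t\in E\text{ and }\pi\text{ acts at time }t\mid\pi,M).$$

For a finite signed measure $b$, let $b_+$ be its positive part and $\|b\|$ the total mass of $|b|$. Define

$$W_M(b)=\sup_{\text{plans }\pi}\Big[U_M(\pi)-\|(\mu_M^\pi-b)_+\|\Big].\tag{1}$$

The next lemma shows that, for $b\ge0$, this is the best utility attainable within the budget $b$.

**Lemma 1.** *The function $W_M$ is concave, nondecreasing and 1-Lipschitz in $\|\cdot\|$. For every $b\ge0$ and $\epsilon>0$, some plan $\pi$ satisfies $\mu_M^\pi\le b$ and $U_M(\pi)\ge W_M(b)-\epsilon$.*

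We also need to relate one-step errors to errors over a whole trial. The usual simulation lemma would cost us a factor of $H$. We avoid this by giving the steps weights whose total is bounded by a constant in expectation.

Fix a model $M$ and a plan $\pi$. Let $\mathbb P$ and $\mathbb P^*$ be the laws of the seed and the trial in $M$ and $M^*$, with expectations $\mathbb E$ and $\mathbb E^*$. Let $\mathcal F_t$ be generated by the seed and $s_0,\dots,s_t$, so that it determines $a_t$. Set

$$Z_t=\prod_{j<t}\frac{p_M(s_{j+1}|s_j,a_j)}{p_{M^*}(s_{j+1}|s_j,a_j)}.$$

Let $\tau$ be the first time $t$ at which $Z_t\notin[1/2,2]$, or the plan aborts, or $t=H$.

**Lemma 2** (Weighted Simulation Lemma). *There are $\mathcal F_t$-measurable weights $\omega_t\in[0,1]$, equal to zero for $t\ge\tau$, such that*

$$d_{\rm var}(\mathbb P,\mathbb P^*)\le8\,\mathbb E\sum_t\sqrt{\omega_t\,h_M(s_t,a_t)},\tag{2}$$

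*and, for every bounded function $g\ge0$ on $S\times\mathcal A$,*

$$\mathbb E\sum_t\omega_t\,g(s_t,a_t)\le4\,\mathbb E^*\max_t g(s_t,a_t).\tag{3}$$

Sums and maxima run over the times at which an action is taken. An empty maximum is zero.

## 3. Problem description

The learner knows $S,\mathcal A,H,D,R$ and a finite class $\mathcal M$ of MDPs that differ only in their transition laws. We assume $M^*\in\mathcal M$. The dependence of the dynamics on the state is unrestricted. For the actions we consider two cases.

- **Finite actions.** Here $2\le|\mathcal A|<\infty$ and $m$ is arbitrary. We set $\kappa=|\mathcal A|^m$.
- **Linearly parameterized actions.** Here $m=1$, the set $\mathcal A$ is compact, and $\psi:\mathcal A\to\mathbb R^d$ is a continuous map whose image spans $\mathbb R^d$. There is a constant $\Lambda\ge1$ such that, for all $M,M'\in\mathcal M$, some measurable family of positive semidefinite matrices $Q_{M,M'}(s)$ satisfies
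$$h_{M,M'}(s,a)\le\psi(a)^\top Q_{M,M'}(s)\,\psi(a)\le\Lambda\,h_{M,M'}(s,a)\quad\text{for all }s,a.\tag{4}$$
We set $\kappa=\Lambda d$.

Finite action sets also satisfy Eqn. (4), with $d=|\mathcal A|$, $\Lambda=1$ and $\psi(a)$ the standard basis vectors.

The learner receives $N$ independent *snapshots* $z_1,\dots,z_N$ from an unknown distribution $\nu$ on $S$. We assume nothing about $\nu$. The learner then runs $K$ trials on $M^*$, each starting from $D$, and returns a policy. A policy $\pi$ is $\Gamma$-*covered* if $\mu^\pi_{M^*}\le\Gamma\nu$.

## 4. Algorithm

The algorithm has parameters $\Gamma\ge1$ and $\delta\in(0,1)$. Throughout, $L=\log(3|\mathcal M|/\delta)$.

Given weights $w_M$ on the models, we choose a distribution $q$ that maximizes $\sum_Mw_MW_M(2\Gamma q)$. The dual variables of this concave program say how much each model would pay for more budget at each state.

**Lemma 3.** *For any positive weights $w_M$, there are a probability measure $q$ on $S$ and price functions $c_M:S\to[0,1]$ such that*

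$$W_M(b)\le W_M(2\Gamma q)+\int c_M\,d(b-2\Gamma q)\quad\text{for all }M\text{ and all finite }b\ge0,\tag{5}$$

$$\sum_Mw_Mc_M(s)\le\sum_Mw_M\int c_M\,dq\quad\text{for all }s\in S.\tag{6}$$

The algorithm is as follows.¹

1. Set $w_M=1$ for all $M$. For $n=1,\dots,N$, obtain $q_n$ and prices $c_M$ from Lemma 3 with the current weights. Then read $z_n$ and update
$$w_M\leftarrow w_M\Big(1+\tfrac14\Big(c_M(z_n)-\int c_M\,dq_n\Big)\Big).\tag{7}$$
2. Set $b=\frac{2\Gamma}N\sum_nq_n$. For each $M$, use Lemma 1 to fix a plan $\pi_M$ with $\mu_M^{\pi_M}\le b$ and $U_M(\pi_M)\ge W_M(b)-1/K$.
3. For $k=1,\dots,K$, let $\mathrm{LL}_k(M)$ be the log-likelihood of all transitions recorded so far. Among the models with $\mathrm{LL}_k(M)\ge\max_{M'}\mathrm{LL}_k(M')-2L$, let $M_k$ maximize $U_M(\pi_M)$. Run $\pi^{(k)}=\pi_{M_k}$ for one trial, and record its transitions until it ends or aborts.
4. Return the uniform mixture of $\pi^{(1)},\dots,\pi^{(K)}$.

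A model gains weight in step 1 when a snapshot lands where that model is short of budget. These weights are not beliefs about the dynamics, and step 3 does not use them.

¹ We take the selections to be measurable, which is automatic for finite $S$. In general, one may round $c_M(z_n)$ in Eqn. (7) down to a multiple of $1/N$, so that only finitely many weight vectors occur. The total weight still cannot increase, and the product of each model's update factors shrinks by a factor no smaller than $2/3$. The constant 6 in Theorem 4 then becomes 9.

## 5. Main theorem

**Theorem 4.** *Consider either case of Section 3, with any snapshot distribution $\nu$. With probability at least $1-\delta$, the following holds for all policies $\pi$ simultaneously:*

$$\frac1K\sum_{k=1}^KU_{M^*}(\pi^{(k)})\ \ge\ U_{M^*}(\pi)-\|(\mu^\pi_{M^*}-\Gamma\nu)_+\|-\frac{6\Gamma L}N-C\sqrt{\frac{\Gamma\kappa L\log(2\Gamma\kappa K)}K}.\tag{8}$$

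*Here $C$ is an absolute constant. In particular, for $\alpha\in(0,1)$, the returned policy is within $\alpha$ of every $\Gamma$-covered policy for suitable*

$$N=O\Big(\frac{\Gamma L}\alpha\Big),\qquad K=O\Big(\frac{\Gamma\kappa L}{\alpha^2}\log\frac{2\Gamma\kappa L}\alpha\Big).$$

Eqn. (8) bounds the average performance of the plans run during learning, as well as that of the returned policy. It also allows partial coverage, since a comparison policy is charged only for its uncovered visits.

The optimism in step 3 can be dropped if we know a value $v$ that some covered policy attains, such as the teacher's utility. Let $M_k$ be the maximum likelihood model among those with $U_M(\pi_M)\ge v-6\Gamma L/N-1/K$. This is the fit, plan and test loop of Abbeel and Ng (2005), with a restricted model class and a budgeted planner. The same proof gives Eqn. (8) with its first two terms on the right replaced by $v$.

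The theorem also applies to continuous nonlinear systems. Below, $\tilde O$ hides logarithms of all parameters.

**Corollary 5.** *Let $m=1$, and let the real system be*

$$x_{t+1}=f_\theta(x_t)+G_\theta(x_t)u_t+\xi_t,$$

*where $x_t\in\mathbb R^{n_S}$, the input $u_t$ lies in the unit ball of $\mathbb R^{n_{\mathcal A}}$, and the $\xi_t$ are independent $\mathcal N(0,\sigma^2I)$. Only $\theta$, which lies in the unit ball of $\mathbb R^p$, is unknown. Suppose that, for all $x$ and $u$, the mean $f_\theta(x)+G_\theta(x)u$ has norm at most $\rho$ and is $\rho'$-Lipschitz in $\theta$. Then*

$$N=\tilde O(\Gamma p/\alpha),\qquad K=\tilde O\big(\Gamma p\,n_{\mathcal A}(1+\rho^2/\sigma^2)/\alpha^2\big)$$

*suffice to come within $\alpha$ of every $\Gamma$-covered policy with probability $1-\delta$.*

This includes the linearly parameterized systems of Abbeel and Ng (2005), given a bound on their matrices. It also allows $f_\theta$ and $G_\theta$ to be nonlinear in $\theta$.

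When all snapshots come from the teacher, the reward need not be known, as in Abbeel and Ng (2004).

**Corollary 6.** *In the setting of Section 3, let $m=1$ and $\nu=\mu^{\pi_T}_{M^*}/H$ for an arbitrary policy $\pi_T$. Suppose that the return is $H^{-1}\sum_{t<H}r(s_t)$ for an unknown, unobserved $r$ in a known finite class $\mathcal R$ of functions $S\to[0,1]$. Then*

$$N=O\big(HL/\alpha+\log(2|\mathcal R|/\delta)/\alpha^2\big),\qquad K=\tilde O(H\kappa L/\alpha^2)$$

*suffice to come within $\alpha$ of $\pi_T$ under every $r\in\mathcal R$, with probability $1-\delta$.*

The proof of Theorem 4 rests on two facts:

1. For planning in the real system, the learned budget $b$ is nearly as good as the unknown budget $\Gamma\nu$.
2. If each plan respects one fixed budget in its own model, and each model fits the earlier data, then the models' predictions are wrong only rarely.

By the first fact, every selected model promises nearly the utility of the best covered policy. By the second, most of these promises are kept. The plans need not respect the budget in the real system. It is enough that they do so, up to a constant factor, until the real trial begins to contradict the model.

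We prove the first fact in Section 6 and the second in Section 7. Section 8 gives lower bounds.

## 6. Learning a budget from snapshots

The empirical distribution of the snapshots is useless as a budget. With Gaussian noise, for example, no plan visits a snapshot with positive probability. Step 1 instead uses the snapshots to decide among the competing demands of the models.

**Lemma 7.** *Fix any $M\in\mathcal M$ and any $\nu$. With probability at least $1-\delta/3$,*

$$W_M(b)\ge W_M(\Gamma\nu)-6\Gamma L/N.$$

*Proof.* By Eqn. (6), the update never increases the total weight, whatever the snapshot is. The weights stay positive, so the final weight of $M$ is at most $|\mathcal M|$.

Condition on the snapshots before round $n$, and put $y=c_M(z_n)-\int c_M\,dq_n\in[-1,1]$. We have

$$\frac1{1+y/4}\le1-\frac y4+\frac{y^2}{12},\qquad y^2\le|y|\le c_M(z_n)+\int c_M\,dq_n.$$

Let $\Delta_n=W_M(\Gamma\nu)-W_M(2\Gamma q_n)$. Averaging over $z_n\sim\nu$ and applying Eqn. (5) gives

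$$\mathrm E\,\frac1{1+y/4}\le1-\frac16\int c_M\,d\nu+\frac13\int c_M\,dq_n\le1-\frac{\Delta_n}{6\Gamma}\le e^{-\Delta_n/(6\Gamma)}.$$

Hence $\exp\big(\sum_{j\le n}\Delta_j/(6\Gamma)\big)$, divided by the weight of $M$ after round $n$, is a nonnegative supermartingale starting at 1. By Markov's inequality, with probability at least $1-\delta/3$,

$$\sum_{n=1}^N\Delta_n\le6\Gamma\log(3|\mathcal M|/\delta).$$

Finally, concavity gives $W_M(b)\ge N^{-1}\sum_nW_M(2\Gamma q_n)$. □

## 7. Learning the dynamics within a budget

In this section we condition on the snapshots, so that $b$ and the plans $\pi_M$ are fixed. Let $\mathbb P_k$, $\mathbb P_k^*$, $\tau_k$ and $\omega^k_t$ be the objects of Lemma 2 for the model $M_k$ and the plan $\pi^{(k)}$. The expectations $\mathbb E_k$ and $\mathbb E_k^*$ refer to a fresh trial of that plan.

### 7.1. Accuracy of the selected models on earlier plans

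The following is a standard likelihood argument (see Zhang, 2006; Liu et al., 2023). A Gaussian version of its first martingale appears in Abbeel and Ng (2005).

**Lemma 8.** *With probability at least $1-2\delta/3$, the following holds for all $k$. The model $M^*$ passes the likelihood test in step 3, and every $M$ with $\mathrm{LL}_k(M)\ge\mathrm{LL}_k(M^*)-2L$ satisfies*

$$\sum_{j<k}\mathbb E_j^*\max_th_M(s_t,a_t)\le12L.\tag{9}$$

*Proof.* For a real transition from $(s,a)$, the mean of $\sqrt{p_M/p_{M^*}}$ is $1-h_M(s,a)/2$. Let $X_k(M)$ be the sum of $h_M$ over all transitions recorded before trial $k$. Then

$$\exp\Big(\tfrac12\big[\mathrm{LL}_k(M)-\mathrm{LL}_k(M^*)+X_k(M)\big]\Big)$$

is a nonnegative supermartingale starting at 1. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$. A union bound shows that, with probability at least $1-\delta/3$, the bracket is at most $2L$ for all $k$ and $M$. Then $M^*$ passes the test, and every $M$ in the statement has $X_k(M)\le4L$.

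Let $Y_j\in[0,2]$ be the largest value of $h_M$ in trial $j$, and let $\bar Y_j$ be its mean given the earlier trials. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{j<k}(\bar Y_j/4-Y_j/2)$ is also a supermartingale. With probability at least $1-\delta/3$, we therefore have, for all $k$ and $M$,

$$\sum_{j<k}\bar Y_j\le2\sum_{j<k}Y_j+4L\le2X_k(M)+4L.$$

Together the two events give Eqn. (9). □

### 7.2. A common bound on the stopped occupancies

**Lemma 9.** *There is a measure $b'$, of mass $B\ge1$ with $\Lambda dB\le16\Gamma\kappa$, such that for all $k$ and $E\subseteq S$,*

$$\sum_{t=0}^{H-1}\mathbb P_k(t<\tau_k,\ s_t\in E)\le b'(E).\tag{10}$$

*Proof.* If $m=1$, the left side is at most $\mu_{M_k}^{\pi^{(k)}}(E)\le b(E)$. Take $b'=b$, which has mass $2\Gamma$.

If $m>1$, the action set is finite. Define the kernel $T(s,\cdot)=\sum_aP_{M^*}(\cdot|s,a)$, which has mass $|\mathcal A|$. Write $t=i+j$, where $i$ is a key time and $0\le j<m$. On $\{t<\tau_k\}$, the likelihood ratio of the segment from $i$ to $t$ is $Z_t/Z_i\le4$. Bounding each action probability by 1 gives

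$$\mathbb P_k(t<\tau_k,\ s_t\in E)\le4\,\mathbb E_k\big[\mathbf 1\{i<\tau_k\}\,T^j(s_i,E)\big].$$

Sum over $i$ and use the budget constraint. This proves Eqn. (10) for $b'=4\sum_{j<m}bT^j$, whose mass is at most $16\Gamma|\mathcal A|^{m-1}$. □

The measure $b'$ may depend on $M^*$. It is used only in the analysis.

### 7.3. Bound on the total prediction error

**Lemma 10.** *On the event of Lemma 8,*

$$\sum_{k=1}^Kd_{\rm var}(\mathbb P_k,\mathbb P_k^*)\le140\sqrt{K\Lambda dBL\log(1+KB)}.$$

*Proof.* We apply an elliptical potential argument (Abbasi-Yadkori et al., 2011) separately at each state, and then integrate against $b'$. Pointwise statements below hold $b'$-almost everywhere.

**Step 1: design matrices.** By the theorem of Kiefer and Wolfowitz (1960), some distribution on $\mathcal A$ has a second-moment matrix $\Sigma_0=\mathrm E[\psi\psi^\top]$ with $\psi(a)^\top\Sigma_0^{-1}\psi(a)\le d$ for all $a$. Let $\Sigma_k(s)$ be the density, with respect to $b'$, of the matrix-valued measure

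$$E\mapsto\mathbb E_k\sum_t\omega_t^k\,\psi(a_t)\psi(a_t)^\top\mathbf 1\{s_t\in E\}.$$

By Eqn. (10), this density exists and satisfies $\mathrm{tr}(\Sigma_0^{-1}\Sigma_k)\le d$. Write $Q_k=Q_{M_k,M^*}$, and define the functions of $s$

$$V_k=\frac{\Sigma_0}B+\sum_{1\le j<k}\Sigma_j,\qquad e_k=\mathrm{tr}(Q_kV_k),\qquad l_k=\mathrm{tr}(V_k^{-1}\Sigma_k).$$

Since $\Sigma_k\preceq l_kV_k$, we have $\mathrm{tr}(Q_k\Sigma_k)\le e_kl_k$.

**Step 2: the error of one trial.** Let $\phi_k$ be the density, with respect to $b'$, of

$$E\mapsto\mathbb E_k\sum_t\sqrt{\omega_t^k\,h_{M_k}(s_t,a_t)}\;\mathbf 1\{s_t\in E\}.$$

Eqn. (10) gives $\phi_k\le\sqrt2$. For each rational $\beta>0$,

$$2\sqrt{\omega^k_th_{M_k}}\le\beta\,\mathbf 1\{t<\tau_k\}+\omega^k_th_{M_k}/\beta.$$

Taking densities and using Eqns. (4) and (10) yields $2\phi_k\le\beta+\mathrm{tr}(Q_k\Sigma_k)/\beta$. Minimizing over $\beta$ gives $\phi_k\le\sqrt{e_kl_k}$. Put $\bar l_k=\min(1,l_k)$. Treating the cases $l_k\le1$ and $l_k>1$ separately, we obtain from Eqn. (2)

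$$d_{\rm var}(\mathbb P_k,\mathbb P_k^*)\le8\int\phi_k\,db'\le12\int\Big(\sqrt{e_k\bar l_k}+\bar l_k\Big)db'.\tag{11}$$

**Step 3: the errors on earlier plans.** Eqn. (4) gives $\mathrm{tr}(Q_k\Sigma_0)\le2\Lambda$. For $1\le j<k$, Eqns. (4) and (3) give

$$\int\mathrm{tr}(Q_k\Sigma_j)\,db'\le\Lambda\,\mathbb E_j\sum_t\omega_t^j\,h_{M_k}(s_t,a_t)\le4\Lambda\,\mathbb E_j^*\max_th_{M_k}(s_t,a_t).$$

Eqn. (9) applies to $M_k$, and $L\ge1$. Therefore

$$\int e_k\,db'\le2\Lambda+48\Lambda L\le50\Lambda L.\tag{12}$$

**Step 4: the potential.** At each state, $\det V_{k+1}\ge(1+l_k)\det V_k$ and $\mathrm{tr}(V_1^{-1}V_{K+1})\le d(1+KB)$. Since $\bar l_k\le2\log(1+l_k)$, the arithmetic-geometric mean inequality gives

$$\sum_k\bar l_k\le2\log\frac{\det V_{K+1}}{\det V_1}\le2d\log(1+KB)=:J.\tag{13}$$

Sum Eqn. (11) over $k$, and apply Cauchy–Schwarz with Eqns. (12) and (13):

$$\sum_kd_{\rm var}(\mathbb P_k,\mathbb P_k^*)\le12\Big(\sqrt{50\Lambda LK\cdot BJ}+BJ\Big).$$

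If $BJ\le K$, then $BJ\le\sqrt{KBJ}$, and the claim follows because $12(\sqrt{50}+1)\sqrt2<140$. If $BJ>K$, the claim holds because its left side is at most $K$. □

### 7.4. Proof of Theorem 4

Apply Lemma 7 to $M^*$. With probability at least $1-\delta$, its conclusion and that of Lemma 8 both hold. Since $M^*$ passes the likelihood test, for every $k$ we have

$$U_{M_k}(\pi^{(k)})\ge U_{M^*}(\pi_{M^*})\ge W_{M^*}(\Gamma\nu)-\frac{6\Gamma L}N-\frac1K.$$

Returns lie in $[0,1]$, so

$$U_{M^*}(\pi^{(k)})\ge U_{M_k}(\pi^{(k)})-d_{\rm var}(\mathbb P_k,\mathbb P_k^*).$$

Average over $k$, and use Lemma 10 with $B\le\Lambda dB\le16\Gamma\kappa$. The term $1/K$ is absorbed into $C$. By Eqn. (1), $W_{M^*}(\Gamma\nu)$ is at least $U_{M^*}(\pi)-\|(\mu^\pi_{M^*}-\Gamma\nu)_+\|$ for every policy $\pi$. This proves Eqn. (8). The utility of the returned mixture is at least the left side of Eqn. (8), which gives the sample sizes. □

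## 8. Lower bounds

Say that a learner *succeeds* on $\mathcal M$ if, for every $M^*\in\mathcal M$ and every $\nu$, it comes within $\alpha$ of every $\Gamma$-covered policy with probability at least $3/4$.

**Theorem 11.** *Let $0<\alpha\le1/64$, and let $m,n\ge1$ be integers.*

*(a) Let $\Gamma\ge3$, $|\mathcal A|\ge2$ and $J=\lfloor\Gamma/3\rfloor|\mathcal A|^m$. There is a class with $|\mathcal M|=J^n$ on which every successful learner, even one that knows $\nu$, needs*

$$K>\frac{J\log|\mathcal M|}{2^{15}\alpha^2\log J}.$$

*(b) Let $\ell\ge3$ be an integer and $\Gamma\ge\ell$. There is a class with two actions and $|\mathcal M|=2^{n\ell}$ on which every successful learner with $K<2^{\ell-2}$ needs*

$$N>\frac{\Gamma\log_2|\mathcal M|}{32\,\alpha\,\ell^2}.$$

For finite actions, part (a) matches the number of trials in Theorem 4 up to logarithmic factors. Part (b) matches the number of snapshots up to a factor $O(\log^2K)$.

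The next result shows that the usual model-free assumptions cannot replace the model class. Sun et al. (2019a) give a separation of this kind for learning without a teacher. A class of action-value functions is *Bellman-complete* if, at each time, it contains the optimal Bellman backup of each of its members at the next time.

**Proposition 12.** *Let $m=1$. For all $\ell\ge2$, $N$ and $K$, there are a family of two-action MDPs with $H=2\ell$, a class of $2^\ell$ action-value functions, and a class of $4^\ell$ policies with the following properties. In each MDP, the value class is Bellman-complete and contains the optimal action-value function. The policy class contains a teacher of utility 1, and the snapshots are uniformly random frames from its trials, so it is $H$-covered. Yet for every learner, there is an MDP in the family on which its output has expected utility at most $(K+2)2^{1-\ell}$.*

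Our algorithm enumerates the model class and solves a concave program over measures. We do not know whether comparable bounds can be attained with polynomially many calls to standard fitting and planning routines.

## A. Proofs for Section 2

### A.1. Proof of Lemma 1

A random mixture of two plans is a plan, and both utility and occupancy are linear under mixing. The bracket in Eqn. (1) is therefore jointly concave in the plan and $b$, so its supremum over plans is concave in $b$. For each plan, the bracket is nondecreasing and 1-Lipschitz in $b$. The supremum inherits both properties.

Now let $b\ge0$. Take a plan $\pi$ within $\epsilon$ of the supremum, with occupancy $\mu$, and let $\chi=d(\mu\wedge b)/d\mu$. Whenever $\pi$ is about to act in a state $s$ at a key time, abort with probability $1-\chi(s)$, using independent coins. The new occupancy is at most $\chi\mu\le b$. The probability of an added abort is at most

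$$\int(1-\chi)\,d\mu=\|(\mu-b)_+\|,$$

and the utility falls by no more than this. □

### A.2. Proof of Lemma 2

Stopping a likelihood ratio is a classical way to compare variational and Hellinger distances (Jacod & Shiryaev, 2003). The summation by parts in Step 3 comes from the theory of BMO martingales (Garsia, 1973).

**Step 1: reduction to the stopped trial.** Let $F=\{Z_\tau>1\}$ and $\Delta=\mathbb P(F)-\mathbb P^*(F)$. Since $Z_\tau\in[0,\infty]$ is the likelihood ratio of the stopped history, $\Delta$ is the variational distance between the two laws of that history. Put $F_+=\{Z_\tau>2\}$ and $F_-=\{Z_\tau<1/2\}$. Then

$$\mathbb P(F_+)\le2(\mathbb P-\mathbb P^*)(F_+),\qquad\mathbb P(F_-)\le(\mathbb P^*-\mathbb P)(F_-)\le\Delta.$$

Outside $F_+\cup F_-$, the stopped history is the whole trial. Hence

$$d_{\rm var}(\mathbb P,\mathbb P^*)\le\mathbb P(F_+)+\mathbb P(F_-)+(\mathbb P-\mathbb P^*)(F\setminus F_+)\le3\Delta.$$

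**Step 2: the weights.** Let $v_t=\mathbb P^*(F|\mathcal F_t)$, defined at every history by integration against the real transition laws. For $t<\tau$, write $p$ and $p^*$ for the two transition densities at $(s_t,a_t)$. Put

$$h_t=h_M(s_t,a_t),\qquad\sigma_t^2=\mathbb E^*[(v_{t+1}-v_t)^2|\mathcal F_t]\le\tfrac14.$$

We have $v_\tau=\mathbf 1_F$. The two laws agree on $\mathcal F_0$, so $\mathbb Ev_0=\mathbb P^*(F)$. Telescoping under $\mathbb P$ gives

$$\Delta=\mathbb E\sum_{t<\tau}\int(v_{t+1}-v_t)(p-p^*)\,d\lambda,$$

where the integral is over the next state. Write

$$p-p^*=(\sqrt p-\sqrt{p^*})^2+2\sqrt{p^*}(\sqrt p-\sqrt{p^*}).$$

By Cauchy–Schwarz, each integral is at most $h_t+2\sigma_t\sqrt{h_t}\le\sqrt{2h_t(h_t+4\sigma_t^2)}$. Define

$$\omega_t=\mathbf 1\{t<\tau\}\,(h_t+4\sigma_t^2)/3\in[0,1].$$

Then $\Delta\le\sqrt6\,\mathbb E\sum_t\sqrt{\omega_th_t}$. Since $3\sqrt6<8$, Eqn. (2) follows.

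**Step 3: the total weight.** For $t<\tau$ we have $\mathbb E^*[\sqrt{Z_{t+1}}|\mathcal F_t]=\sqrt{Z_t}(1-h_t/2)$. On $\{j<\tau\}$, telescoping gives

$$\mathbb E^*\Big[\sum_{j\le t<\tau}\sqrt{Z_t}\,h_t\Bigm|\mathcal F_j\Big]\le2\sqrt{Z_j}\le2\sqrt2.$$

Each $\sqrt{Z_t}$ in this sum is at least $1/\sqrt2$, so the conditional mean of $\sum_{j\le t<\tau}h_t$ is at most 4. By orthogonality of martingale increments, the conditional mean of $\sum_{j\le t<\tau}\sigma_t^2$ is the conditional variance of $\mathbf 1_F$, which is at most $1/4$. Therefore

$$\mathbb E^*\Big[\sum_{t\ge j}\omega_t\Bigm|\mathcal F_j\Big]\le\frac53\quad\text{for all }j.$$

Let $g^*_t$ be the largest value of $g(s_i,a_i)$ over the actions taken up to time $t$, with $g^*_{-1}=0$. This process is adapted and nondecreasing, so

$$\mathbb E^*\sum_t\omega_tg(s_t,a_t)\le\mathbb E^*\sum_j(g^*_j-g^*_{j-1})\sum_{t\ge j}\omega_t\le\frac53\,\mathbb E^*\max_tg(s_t,a_t).$$

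Finally, $Z_t\le2$ wherever $\omega_t>0$. Changing the expectation on the left from $\mathbb E^*$ to $\mathbb E$ thus costs a factor of at most 2. This proves Eqn. (3). □

## B. Proofs for Sections 4 and 5

### B.1. Proof of Lemma 3

Identify measures that are absolutely continuous with respect to $\lambda$ with their densities. By Lemma 1, $f=\sum_Mw_MW_M$ is continuous and concave on $L^1(\lambda)$, and hence weakly upper semicontinuous. It attains its maximum on the weakly compact set $\{0\le b\le HC_0,\ \|b\|\le2\Gamma\}$.

Every occupancy has density at most $HC_0$, so truncating a budget at this level does not change $f$. The maximizer is therefore optimal among all nonnegative densities of mass at most $2\Gamma$. By monotonicity, we may add a constant so that it equals $2\Gamma q$ for a probability density $q$.

We use the following form of the subdifferential sum rule (Ekeland & Temam, 1976, Chapter I). If a finite sum of continuous concave functions on a Banach space attains its maximum over a convex set at $b_0$, then the summands have supergradients at $b_0$ whose sum $c$ satisfies $\langle c,b-b_0\rangle\le0$ on that set.

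This gives supergradients $c_M\in L^\infty(\lambda)$ of $W_M$ at $2\Gamma q$ such that

$$\int\sum_Mw_Mc_M\,dq'\le\int\sum_Mw_Mc_M\,dq$$

for every probability density $q'$. Hence Eqn. (6) holds $\lambda$-almost everywhere. Since $W_M$ is nondecreasing and 1-Lipschitz, we also have $0\le c_M\le1$ almost everywhere. Set all prices to zero on the exceptional null set. Both statements then hold everywhere.

For absolutely continuous $b$, Eqn. (5) is the supergradient inequality. Adding a nonnegative singular part to $b$ leaves $W_M(b)$ unchanged and cannot decrease the right side. □

### B.2. Proof of Corollary 5

The density assumption holds with $\lambda=\frac12D+\frac12\mathcal N(0,2\sigma^2I)$. Suppose that the means of two models differ by $\Delta$ at $(x,u)$. Then

$$h=2(1-e^{-y}),\qquad y=\frac{\|\Delta\|^2}{8\sigma^2}\le\frac{\rho^2}{2\sigma^2}.$$

We have $h\le2y\le(1+y)h$, and $2y$ is a positive semidefinite quadratic form in $\psi(u)=(1,u)$. So Eqn. (4) holds with $d=n_{\mathcal A}+1$ and $\Lambda=1+\rho^2/(2\sigma^2)$.

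For $\zeta\in(0,1)$, let $\mathcal M$ correspond to a $\zeta$-net of the parameter ball, with $|\mathcal M|\le(3/\zeta)^p$. Let $M^\circ$ be its closest member to the real system. Two Gaussians with covariance $\sigma^2I$ and mean difference $\Delta$ are at variational distance at most $\|\Delta\|/\sigma$. By coupling step by step, the trial laws of any plan in $M^\circ$ and $M^*$ are within $\eta=H\rho'\zeta/\sigma$.

Apply Theorem 4 to $M^\circ$, with the same $\nu$, accuracy $\alpha/2$ and failure probability $\delta/2$. The complete runs on the two systems differ by at most $K\eta$ in variational distance. A policy covered in $M^*$ has uncovered mass at most $H\eta$ in $M^\circ$, and all utilities differ by at most $\eta$. The guarantee therefore transfers to $M^*$ with accuracy $\alpha/2+(H+2)\eta$ and failure probability $\delta/2+K\eta$.

Choose $\zeta$ so that $(H+2)\eta\le\alpha/2$ and $K\eta\le\delta/2$. Since $K$ is polylogarithmic in $1/\zeta$, we can take $1/\zeta$ polynomial in the parameters. Then $L=\tilde O(p)$. □

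### B.3. Proof of Corollary 6

Write $U^r_M$ for the utility under $r$. The teacher's utility is $\int r\,d\nu$. By Hoeffding's inequality, $O(\log(2|\mathcal R|/\delta)/\alpha^2)$ snapshots give estimates $\hat U^r$ of all these values to within $\alpha/4$, with probability $1-\delta/2$. Following Syed and Schapire (2007), define

$$U_M(\pi)=\min_{r\in\mathcal R}\big[U_M^r(\pi)-\hat U^r\big].$$

Our proofs use three properties of the utility. It is concave under mixing, it is 1-Lipschitz in the variational distance between trial laws, and it does not decrease when aborted trials are completed. The new utility has all three.

Apply Theorem 4 to it on fresh snapshots, with $\Gamma=H$, accuracy $\alpha/2$ and failure probability $\delta/2$. The teacher is covered and has $U_{M^*}(\pi_T)\ge-\alpha/4$. The output $\hat\pi$ thus has $U_{M^*}(\hat\pi)\ge-3\alpha/4$. It follows that $U^r_{M^*}(\hat\pi)\ge U^r_{M^*}(\pi_T)-\alpha$ for every $r$. □

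## C. Proofs for Section 8

In all three constructions, the return is 1 if the final state is "success" and 0 otherwise.

### C.1. Proof of Theorem 11(a)

We embed a standard contextual bandit instance (see Agarwal et al., 2012). Let $G=\lfloor\Gamma/3\rfloor$, and let $\ell\ge0$ be the least multiple of $m$ with $|\mathcal A|^\ell\ge G$. A trial begins in one of $n$ equally likely contexts. The first $\ell$ actions descend a known tree whose leaves are merged into $G$ sites. The last $m$ actions descend a further tree from the chosen site.

Each context thus has $J$ arms, one for each site and final action sequence. One unknown arm per context succeeds with probability $1/2+\Delta$, where $\Delta=16\alpha\le1/4$. The others succeed with probability $1/2$. This defines $J^n$ models.

Each context has at most $3G$ states at key times, and a policy visits each of them with probability at most $1/n$. Let $\nu$ be uniform on all these states. It is the same in every model, and every policy is $\Gamma$-covered.

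Draw the special arms independently and uniformly. Fix a context $i$ and the special arms of the other contexts. Let $\mathrm P_a$ be the law of the learner's run when arm $a$ is special in context $i$, and $\mathrm P_0$ the law when none is. If $T_a$ counts the pulls of arm $a$ in this context, then

$$\mathrm{KL}(\mathrm P_0\|\mathrm P_a)\le4\Delta^2\,\mathrm E_0T_a,\qquad\sum_a\mathrm E_0T_a\le K/n.$$

Let $\hat\pi(a|i)$ be the probability that the output pulls arm $a$ in context $i$. By Pinsker's inequality and Cauchy–Schwarz,

$$\frac1J\sum_a\mathrm E_a\hat\pi(a|i)\le\frac1J+\sqrt{\frac{2\Delta^2K}{nJ}}.$$

If $K\le nJ/(2^{15}\alpha^2)$, this is at most $5/8$. To be within $\alpha$ of optimal, the output must pull the special arm with probability at least $15/16$, averaged over contexts. By Markov's inequality, it does so with probability at most $2/3<3/4$. Since $n=\log|\mathcal M|/\log J$, the claim follows. □

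### C.2. Proof of Theorem 11(b)

Let $H=\ell$. A trial begins in each of $n$ contexts with probability $8\alpha/n$. Otherwise it begins in a state from which success is impossible. The state records the context and the actions so far. In context $i$, the trial succeeds exactly when its actions spell an unknown code in $\{0,1\}^\ell$. This defines $2^{n\ell}$ models.

Let $\pi_T$ enter the correct codes, so that its utility is $8\alpha$. Its occupancy has mass at most $\ell\le\Gamma$. Let $\nu$ equal $\mu_{M^*}^{\pi_T}/\Gamma$, with the remaining mass placed on a fixed irrelevant state. Then $\pi_T$ is $\Gamma$-covered.

Draw the codes independently and uniformly, and suppose that $N\le n\Gamma/(32\alpha\ell)$. Fix a context $i$. Each snapshot falls in it with probability at most $8\alpha\ell/(n\Gamma)$, and this probability does not depend on the codes. So with probability at least $3/4$ no snapshot does, and on this event its code remains uniform given the snapshots.

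Consider the $K$ trials, followed by one run of the output policy in context $i$. Together they make at most $K+1\le2^{\ell-2}$ guesses at the code. A wrong guess reveals only that it was wrong, so some guess is right with probability at most $1/4$. The output therefore succeeds in context $i$ with overall probability at most $1/2$, and its expected utility is at most $4\alpha$. It reaches $7\alpha$ with probability at most $4/7<3/4$. □

### C.3. Proof of Proposition 12

Each MDP has two secret words $c,\theta\in\{0,1\}^\ell$. The initial state is *good*. Each of the layers $1,\dots,\ell-1$ has $2n$ labeled states, secretly split into $n$ good and $n$ bad ones. Layer $\ell$ has one good state, "open," and one bad state, "shut."

At a good state in layer $t<\ell$, the action $c_{t+1}$ leads to a uniformly random good state of the next layer. Every other state-action pair in these layers leads to a uniformly random bad state. From "open," all actions lead along a fixed chain to success. The state "shut" is the root of a binary tree, in which only the action sequence $\theta$ ends in success.

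For each word $\theta'$, define $Q^{\theta'}$ to be 1 in the layers before $\ell$ and along the open chain. In the tree, let $Q^{\theta'}(s,a)$ indicate whether the path to $s$, followed by $a$, is a prefix of $\theta'$. The optimal action-value function is $Q^\theta$. Under every $Q^{\theta'}$, both "open" and "shut" have value 1. The backup of any layer of $Q^{\theta'}$ is therefore its previous layer, and the backup of the final reward is the last layer of $Q^\theta$. So the class is Bellman-complete. The policy class consists of all open-loop action sequences, and the teacher is one that begins with $c$.

Draw $c$, $\theta$ and the splits uniformly. Consider the snapshots, the $K$ trials, and one run of the output policy. Modify this experiment so that labels in layers $1,\dots,\ell-1$ are drawn without replacement. This changes its law by at most $\ell(N+K+1)^2/n$, which is below $2^{1-\ell}$ for large $n$.

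In the modified experiment, symmetry makes each new label uniform among the unused labels of its layer, whether the state is good or bad. The labels thus carry no information about $c$ or $\theta$. Each run makes one guess at $c$ and at most one at $\theta$, and a failed run reveals only that both were wrong. Some run succeeds with probability at most $2(K+1)2^{-\ell}$. Adding the error of the modification gives the bound $(K+2)2^{1-\ell}$ on average over the family, and hence for some MDP in it. □
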